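# A direct proof that monotonous labelling problems have trivial equivalents

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short proof is given of the theorem of Schlesinger and Flach that every monotonous (supermodular) labelling problem with a finite, linearly ordered label set is equivalent to a trivial one. The neighbourhood graph is any finite graph, and local qualities may equal $-\infty$. Each pixel is split into copies, and the conditions that tie the copies together are removed one at a time. A single inequality shows that each removal can be compensated by an equivalent transformation. The proof uses no linear programming, network flows, arc consistency or limit argument.

## 1. FORMULATION OF THE PROBLEM

Consider a finite set $T$ of pixels, a set $\mathfrak I\subset T\times T$ of pairs of distinct pixels, and a non-empty, finite, linearly ordered set $K$ of labels. A *problem* $z$ assigns a function $g_e:K^2\to\mathbb R\cup\{-\infty\}$ to each pair $e=tt'\in\mathfrak I$. The *quality* of a labelling $\bar k:T\to K$, which is to be maximised, and the *potential* of the problem are

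$$G(\bar k)=\sum_{tt'\in\mathfrak I}g_{tt'}(k(t),k(t')),\qquad \Phi(z)=\sum_{e\in\mathfrak I}\max_{u\in K^2}g_e(u).$$

Two problems on the same $T,\mathfrak I,K$ are *equivalent* if they have the same function $G$. A problem is *trivial* if one labelling maximises all the functions $g_e$ at once. It is *monotonous* if

$$g_e(k_1,k_2')+g_e(k_2,k_1')\le g_e(k_1,k_1')+g_e(k_2,k_2')\tag{1}$$

whenever $e\in\mathfrak I$, $k_1<k_2$ and $k_1'<k_2'$. Write $\wedge$ and $\vee$ for the componentwise minimum and maximum. Then (1) is the same as

$$g_e(u)+g_e(v)\le g_e(u\wedge v)+g_e(u\vee v)\qquad\text{for all }u,v\in K^2,\tag{2}$$

because the two sides of (2) coincide when $u$ and $v$ are comparable.

Adding a function of one argument to $g_e$ preserves (1), since both sides receive the same terms. Qualities $q_t(k(t))$ of single pixels can therefore be absorbed into the functions $g_e$, as in [11]. A pixel without neighbours is optimised separately.

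Schlesinger and Flach [11, Theorem 5] state, without a proof in that paper, that **every monotonous problem has a trivial equivalent**. The known proofs fall into two groups.

Proofs of the first group examine an equivalent problem of least potential; see Werner [12] and also [3; 9, Section 11.2]. They need three facts. The least potential is attained. At the minimum, the locally best label pairs contain a non-empty arc consistent subfamily. The extreme labels of that subfamily form the required labelling. The first fact comes from linear programming, and the second from duality or from a separately constructed improving transformation.

Proofs of the second group pass to another optimisation problem and rely on its duality theorem. One rounds a fractional labelling without loss [1, 2, 8] and applies linear programming duality, or one reduces the problem to a minimum cut [10] and takes a maximum flow. Some of the works in both groups also treat more general label sets, which are not considered here.

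The proof in Section 2 is one finite induction. It does not minimise the potential, and it invokes no outside theorem. Its ingredients are classical. Copies of variables joined by multipliers are the idea of Lagrangian decomposition [5], and threshold coding of labels is used in the reductions to cuts [10]. Choosing one number between all its lower and upper bounds is the step of Fourier–Motzkin elimination and of the Hahn–Banach theorem. Comparing those bounds by a lattice inequality is familiar from inductive proofs of Hoffman's circulation theorem and of Frank's discrete separation theorem [4]. The contribution is to combine these ideas into a direct proof for labelling problems, which to my knowledge has not been done before.

## 2. DESCRIPTION OF THE PROOF

### 2.1. Split labellings

Give each pair $e=tt'$ two *ends* of its own, $e_1$ located at $t$ and $e_2$ located at $t'$. A *split labelling* $x$ assigns a label to every end, so ends at the same pixel may get different labels. Put

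$$F(x)=\sum_{e\in\mathfrak I}g_e(x(e_1),x(e_2)).$$

The summands share no variables, so

$$\max_x F(x)=\Phi(z).\tag{3}$$

For a monotonous problem, summing (2) over $e$ gives

$$F(x)+F(y)\le F(x\wedge y)+F(x\vee y).\tag{4}$$

### 2.2. Links and shifts

A *link* is a triple $(a,b,c)$, where $a$ and $b$ are different ends at the same pixel and $c\in K$. Number the links $1,\dots,n$ in any order. For the $i$-th link $(a,b,c)$ put

$$d_i(x)=[x(a)\ge c]-[x(b)\ge c]\in\{-1,0,1\},$$

where a bracket is 1 if its condition holds and 0 otherwise. Links have three properties.

**(A)** *If $d_i(x)=0$ for all $i$, then $F(x)$ is the quality of an ordinary labelling.* Indeed, ends at the same pixel carry equal labels, since otherwise the larger label, taken as $c$, would give a non-zero $d_i(x)$.

**(B)** *If $d_i(x)+d_i(y)=0$, then $d_i(x\wedge y)=d_i(x\vee y)=0$.* The hypothesis says that the lists $x(a),y(a)$ and $x(b),y(b)$ have the same number of entries $\ge c$. That number determines whether the minimum of a list is $\ge c$, and whether its maximum is.

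**(C)** *For every real $\lambda$, there is an equivalent transformation that turns $F$ into $F+\lambda d_i$ and preserves monotonicity.* Add $\lambda[x(a)\ge c]$ to the summand containing $x(a)$, and subtract $\lambda[x(b)\ge c]$ from the summand containing $x(b)$. Each change depends on one argument, and on an ordinary labelling the two changes cancel. Call this transformation the *shift by $\lambda$ along link $i$*.

### 2.3. Removal of the links

**Theorem 1.** *Suppose that in a monotonous problem no labelling has quality above the real number $M$. Then suitable shifts, one along each link, produce a problem of potential at most $M$.*

*Proof.* We choose the shifts in turn, so that after $i$ of them the current problem satisfies

$$F(x)\le M\quad\text{whenever } d_j(x)=0\text{ for all }j>i.\tag{5}$$

For $i=0$ this holds by (A). For $i=n$ it is the assertion of the theorem, by (3).

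Suppose that $i-1$ shifts have been made. Consider the split labellings on which $F$ is finite and all $d_j$ with $j>i$ vanish. Divide them into sets $X^+,X^0,X^-$ according to the sign of $d_i$.

If $x\in X^+$ and $y\in X^-$, then $d_j(x)+d_j(y)=0$ for all $j\ge i$. By (B), the induction hypothesis applies to both $x\wedge y$ and $x\vee y$. Hence (4) gives

$$F(x)+F(y)\le F(x\wedge y)+F(x\vee y)\le 2M.$$

Thus none of the finitely many numbers $F(y)-M$ exceeds any of the finitely many numbers $M-F(x)$. Choose a real $\lambda$ with

$$F(y)-M\le\lambda\quad(y\in X^-),\qquad \lambda\le M-F(x)\quad(x\in X^+),\tag{6}$$

where an empty set imposes no bound. Then $F+\lambda d_i\le M$ on $X^+$ and $X^-$ by (6), and on $X^0$ by the induction hypothesis. Values $-\infty$ are unchanged. So the shift by $\lambda$ along link $i$ establishes (5). ■

**Theorem 2** (Schlesinger and Flach). *Every monotonous problem has a trivial equivalent.*

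*Proof.* Let $\bar k^*$ be an optimal labelling and $M=G(\bar k^*)$. If $M=-\infty$, the problem with all $g_e\equiv-\infty$ is equivalent and trivial. Otherwise Theorem 1 gives an equivalent problem $(g'_e)$ with

$$\sum_{e\in\mathfrak I}\max_u g'_e(u)\le M=\sum_{tt'\in\mathfrak I}g'_{tt'}(k^*(t),k^*(t')).$$

Each term on the right is finite and at most the corresponding term on the left. Corresponding terms are therefore equal, so $\bar k^*$ maximises every $g'_e$. ■

This completes the proof of the main theorem. The next two sections derive the consequences for which it is used in [11].

## 3. SEARCH FOR AN OPTIMAL LABELLING

The method of [11] minimises the potential and then tests the result for triviality. An exact test is NP-hard in general, since with $g_e(k,k')=[k\ne k']$ it decides graph colouring. A one-sided test is enough, namely the usual descent for constraints closed under maximum [6]. The following algorithm accepts any problem whose finite values are rational, whether monotonous or not.

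1. Let $g_e^\lambda$ be the functions obtained by shifts $\lambda_1,\dots,\lambda_n$. Minimise $\sum_e h_e$ over $h$ and $\lambda$, subject to $h_e\ge g_e^\lambda(u)$ for all $e,u$ with $g_e(u)$ finite. This is a feasible linear program. If it is unbounded, output any labelling and stop. Otherwise fix an optimal $\lambda$, and let $S_e$ be the set of maximisers of $g_e^\lambda$.
2. Give every pixel the greatest label.
3. While some pair $e=tt'$ carries labels $u=(k(t),k(t'))\notin S_e$, replace them by a componentwise maximal element of $\{v\in S_e:v\le u\}$. If this set is empty, answer "I do not know" and stop.
4. Output the current labelling.

**Theorem 3.** *On problems given by tables with values in $\mathbb Q\cup\{-\infty\}$, the algorithm runs in polynomial time and outputs only optimal labellings. If such a problem is monotonous, it always outputs a labelling.*

*Proof.* A rational linear program can be solved, or found unbounded, in time polynomial in its bit length [7]. The program in step 1 has polynomial size. Each replacement in step 3 lowers a label and raises none, so there are at most $|T||K|$ replacements.

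Every feasible point satisfies $\sum_e h_e\ge G(\bar k)$ for every $\bar k$. If the program is unbounded, all labellings therefore have quality $-\infty$ and are optimal. A labelling output in step 4 maximises every $g_e^\lambda$, so it too is optimal.

Now let the problem be monotonous, the program bounded, and $\bar k^*$ optimal. Then $G(\bar k^*)$ is finite, since otherwise Theorem 1 would apply to every real $M$ and make the program unbounded. By Theorem 1 the value of the program is at most $G(\bar k^*)$. As in Theorem 2, it follows that $u_e^*=(k^*(t),k^*(t'))\in S_e$ for every $e=tt'$. Each $S_e$ is closed under $\vee$ by (2).

The inequality $\bar k\ge\bar k^*$ holds after step 2. While it holds, the set in step 3 contains $u_e^*$ and so is not empty. If $v$ is the chosen maximal element, the set also contains $v\vee u_e^*$, whence $v\ge u_e^*$. The inequality is thus preserved, and the algorithm reaches step 4. ■

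## 4. IMAGE SEGMENTATION AND BINOCULAR STEREOVISION

In both applications considered in [11], the images enter only through qualities of single pixels, which do not affect monotonicity.

For segmentation into two segments, $|K|=2$ and $g_e(k,k')=\alpha[k=k']$ with $\alpha>0$. Inequality (1) reads $0\le2\alpha$.

For stereovision, the labels are heights, and $g_e(k,k')$ is $0$ if $|k-k'|\le\Delta_e$ and $-\infty$ otherwise. If the left side of (2) is finite, both $u$ and $v$ satisfy $k\le k'+\Delta_e$ and $k'\le k+\Delta_e$. Then so do $u\wedge v$ and $u\vee v$, and both sides of (2) are zero.

Theorem 2 therefore applies to both problems, and Theorem 3 solves them exactly for rational data.

## CONCLUSION

The existence of a trivial equivalent for a monotonous problem follows from one observation. If two split labellings violate a link in opposite directions, their minimum and maximum satisfy that link, as well as every link that both satisfied. Monotonicity then provides a shift that makes the link unnecessary. When no links remain, the pairs of neighbours can be optimised independently, and the potential equals the best quality.

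## REFERENCES

[1] Bauermeister, H., Laude, E., Möllenhoff, T., Moeller, M., and Cremers, D., Lifting the Convex Conjugate in Lagrangian Relaxations: A Tractable Approach for Continuous Markov Random Fields, arXiv:2107.06028, Proposition 2.2.

[2] Chekuri, C., Khanna, S., Naor, J., and Zosin, L., A Linear Programming Formulation and Approximation Algorithms for the Metric Labeling Problem, in: SIAM Journal on Discrete Mathematics, Vol. 18, No. 3, 2005.

[3] Cooper, M.C., de Givry, S., Sanchez, M., Schiex, T., Zytnicki, M., and Werner, T., Soft Arc Consistency Revisited, in: Artificial Intelligence, Vol. 174, 2010.

[4] Frank, A., An Algorithm for Submodular Functions on Graphs, in: Annals of Discrete Mathematics, Vol. 16, 1982.

[5] Guignard, M., and Kim, S., Lagrangean Decomposition: A Model Yielding Stronger Lagrangean Bounds, in: Mathematical Programming, Vol. 39, 1987.

[6] Jeavons, P.G., and Cooper, M.C., Tractable Constraints on Ordered Domains, in: Artificial Intelligence, Vol. 79, 1995.

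[7] Khachiyan, L.G., A Polynomial Algorithm in Linear Programming, in: Soviet Mathematics Doklady, Vol. 20, 1979.

[8] Kolmogorov, V., Thapper, J., and Živný, S., The Power of Linear Programming for General-Valued CSPs, in: SIAM Journal on Computing, Vol. 44, No. 1, 2015; arXiv:1311.4219.

[9] Savchynskyy, B., Discrete Graphical Models – An Optimization Perspective, arXiv:2001.09017.

[10] Schlesinger, D., and Flach, B., Transforming an Arbitrary MinSum Problem into a Binary One, technical report, Technische Universität Dresden, 2006.

[11] Schlesinger, M.I., and Flach, B., Analysis of Optimal Labelling Problems and Their Application to Image Segmentation and Binocular Stereovision.

[12] Werner, T., A Linear Programming Approach to Max-Sum Problem: A Review, in: IEEE Transactions on Pattern Analysis and Machine Intelligence, Vol. 29, No. 7, 2007; also Research Report CTU–CMP–2005–25.
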